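\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Small orthogonal bases for integral quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Every symmetric $(d\times d)$-matrix with integer entries of size at most $H$ has an orthogonal basis whose heights have product $(dH)^{O(d)}$. The exponent was previously known to be $O(d^2)$, and linear is best possible. Such a basis fits in $O(d^2\log dH)$ bits, which for $H\geq d$ is a constant multiple of the size of the matrix. The result is an existence theorem. For algorithms that use a number of field operations and comparisons bounded in terms of $d$, the Gram-Schmidt exponent $\binom{d}{2}$ cannot be improved.
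\end{abstract}

\maketitle

%--------------------
\section{Introduction}

Gram-Schmidt orthogonalization of an integral form takes few operations but returns large numbers. Let $B=B^t$ be an integer $(d\times d)$-matrix with entries of absolute value at most $H$. An \emph{orthogonal basis} for $B$ consists of the rows $a_1,\dots,a_d$ of an invertible rational matrix $A$ such that $ABA^t$ is diagonal. The \emph{height} $h(a)$ of a nonzero rational vector is the largest absolute value of an entry in its primitive integer multiple. If no pivoting is needed, the $i$-th Gram-Schmidt vector is proportional to a vector of minors of order $i-1$. So the product of the heights can be of order $H^{\binom{d}{2}}$, and the familiar bound on the length of the output is $O(d^3\log dH)$ bits.

Wilson \cite{Wilson} finds an orthogonal basis with an optimal number of ring operations, assuming exact arithmetic. Since a form has many orthogonal bases, one may also ask whether the \emph{basis} returned by such an algorithm is of optimal size. Over $\Q$ it is not, and no algorithm of the same kind does better.

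\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all integers $d\geq 2$ and $H\geq 1$.
\begin{enumerate}[(i)]
\item Every symmetric $B\in M_d(\Z)$ with entries at most $H$ in absolute value has an orthogonal basis with
\begin{equation}\label{eq:main}
 h(a_1)\cdots h(a_d)\leq (dH)^{Cd}.
\end{equation}
In particular $A$ can be written with $O(d^2\log dH)$ bits.

\item For some such $B$, every orthogonal basis has $\prod h(a_i)\geq 4^{-d}H^{(d-2)/2}$. Under any binary encoding of matrices, some such $B$ has no orthogonal basis shorter than $\binom{d}{2}\log_2(2H+1)-1$ bits.

\item Consider a finite computation tree that uses rational constants, field operations and sign tests, and returns an orthogonal basis for every symmetric $B\in M_d(\Q)$. There are $\gamma>0$ and integer inputs $B$, with $\|B\|=\max|B_{ij}|$ arbitrarily large, on which it returns a basis with
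$\prod h(a_i)\geq \gamma \|B\|^{\binom{d}{2}}$.
\end{enumerate}
\end{thm}

One step of the proof gives a coordinate-free statement for definite forms.

\begin{thm}\label{thm:index}
There is an absolute constant $C$ such that every positive definite integral lattice of rank $d\geq 2$ and determinant $D$ contains $d$ pairwise orthogonal vectors that span a sublattice of index at most $d^{Cd}D^{C\log d}$.
\end{thm}

The closest earlier result is Fukshansky's orthogonal version of Siegel's lemma \cite[Theorem 2.4]{Fuk}; see also the survey \cite{Fuk:survey}. It bounds the product in \eqref{eq:main} with exponent $d(d+1)/2$ in the height of the form, and it applies to subspaces over any number field. We know of no earlier bound with exponent $o(d^2)$. For Theorem \ref{thm:index} the comparison is with Gram-Schmidt applied to a reduced basis, which gives index $O_d(D^{(d-1)/2})$.

The proof of Theorem \ref{thm:main}(i) has two stages. First we convert most of the form into a sum of squares with signs, using only small vectors. Those squares then serve as working space, in which we replace the discriminant group of the remaining part three times. The orders of its cyclic factors become primes, then products of small primes, and finally powers of $2$.

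Several ingredients are borrowed. The successive use of Siegel's lemma follows \cite{Fuk}. Section \ref{sec:definite} uses a form of Kneser's neighbor construction \cite{Kneser}, and Section \ref{sec:exchange} uses discriminant forms as in \cite{Nikulin}. Proposition \ref{prop:split} and Lemma \ref{lem:gram} are in the spirit of the representation theorems of \cite{HKK} and \cite{CS}. The vectors $(1,T,T^2,\dots)$, whose orthogonal lattices have short bases, are the gadget vectors of \cite{MP}.

We treat only symmetric forms over $\Q$. The constant $C$ produced by the proof is large and we have not computed it, so the upper bounds are improvements only in high dimension. We do not claim that a basis satisfying \eqref{eq:main} can be found in polynomial time.

%--------------------
\section{Splitting off squares}\label{sec:split}

A \emph{lattice} $L$ will mean a free $\Z$-module of finite rank with a nondegenerate symmetric form $b:L\times L\to\Z$, together with a Euclidean length on $L\otimes\R$ such that $|b(x,y)|\leq |x||y|$. We write $\langle\,,\rangle$ for the Euclidean inner product, and call $b(x,x)$ the \emph{value} of $x$. The word orthogonal refers to $b$. Sublattices inherit both structures, and $L\perp L'$ is the direct sum for both. The standard lattice $\Z^n$ is $I_n$, and $-L$ is $L$ with the form $-b$. The dual of $L$ with respect to $b$ is $L^{\#}$, and $\det L=|L^{\#}/L|$. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

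Call $L$ \emph{$T$-bounded} if its vectors of length at most $T$ span $L\otimes\Q$. If so, and $L$ has rank $n$, then $\det L\leq\vol(L)^2\leq T^{2n}$, and every point of $L\otimes\R$ lies within $nT$ of $L$. Define
\[
 \Omega(L)=\min |v_1|\cdots|v_n|,
\]
the minimum over all orthogonal bases of $L\otimes\Q$ contained in $L$. Then $\Omega(\pm I_n)=1$ and $\Omega(L\perp L')\leq\Omega(L)\Omega(L')$.

We use the following classical facts.
\begin{enumerate}[(a)]
\item (Siegel) A system of $j$ homogeneous linear equations in $m>j$ unknowns, with integer coefficients bounded by $X\geq1$, has a nonzero integer solution bounded by $(mX)^{j/(m-j)}$.
\item (Meyer; Cassels \cite{Cassels}) An indefinite form $\sum_{i=1}^5 q_i\xi_i^2$ with nonzero integer coefficients has a nonzero integer zero bounded by $(3\sum|q_i|)^2$.
\item (Jordan splitting \cite[Chapter 8]{Cassels:book}) Over $\Z_p$ a symmetric form is an orthogonal sum of blocks of rank $1$ and, if $p=2$, of blocks $2^e\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $2^e\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Every form of rank at least $5$ over $\Q_p$ is isotropic.
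\item (Minkowski) The successive minima of a Euclidean lattice of rank $n$ have product at most $n^{n/2}$ times its covolume.
\item (Linnik \cite{Linnik}) Each invertible residue class modulo $m\geq2$ contains a prime at most $m^{O(1)}$.
\end{enumerate}

\begin{lem}\label{lem:small}
A $T$-bounded lattice of rank $n$, with $T\geq2$, has an orthogonal basis of vectors of length at most $T^{c(n)}$, where $c(n)$ depends only on $n$.
\end{lem}

\begin{proof}
Take independent $e_1,\dots,e_n$ of length at most $T$. Some $v$ of the form $e_i$ or $e_i+e_j$ has nonzero value. The vectors $b(v,v)e_i-b(e_i,v)v$ span $v^{\perp}$ and have length at most $8T^3$. Now use induction.
\end{proof}

\begin{lem}\label{lem:four}
There is an absolute constant $c_1$ with the following property. If some vectors of length at most $T$, where $T\geq2$, have a Gram matrix of rank at least $25$, then their integer span contains four pairwise orthogonal vectors of length at most $T^{c_1}$ with the same nonzero value.
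\end{lem}

\begin{proof}
The Gram matrix has a nonsingular principal submatrix of order $25$ or $26$, as one sees by adjoining pivots of order $1$ or $2$. By Lemma \ref{lem:small} there are $13$ pairwise orthogonal vectors of length $T^{O(1)}$ whose values are nonzero and of one sign. Set one aside, say of value $q_0$, and divide the rest into three groups of four. For a group with values $q_1,\dots,q_4$, apply (b) to $\sum_{l=1}^4 q_l\xi_l^2-q_0\eta^2$. The resulting zero has $\eta\neq0$, so the span of the group contains a vector of length $T^{O(1)}$ and value $q_0\eta^2$. Let $\eta_1,\eta_2,\eta_3$ come from the three groups, and rescale all four vectors to have value $q_0(\eta_1\eta_2\eta_3)^2$.
\end{proof}

The next step produces a positive proportion of an orthogonal basis with a common value up to sign.

\begin{prop}\label{prop:split}
There is an absolute constant $c$ with the following property. If $L$ is $T$-bounded of rank $n$, with $T\geq n\geq c$, then there are a positive integer $N\leq T^c$ and pairwise orthogonal $x_1,\dots,x_k\in L$, with $n/c\leq k<n$, such that $b(x_i,x_i)=\pm N^2$ and $|x_i|\leq T^c$.
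\end{prop}

\begin{proof}
Passing to a sublattice, assume that $L$ has a basis of vectors of length at most $T$. Let $s_1\mid\cdots\mid s_n$ be the invariant factors of its Gram matrix and put $s=s_{\lceil n/2\rceil}$. Then $s^{n/2}\leq\det L\leq T^{2n}$, so $s\leq T^4$. Put $m=\lfloor n/10\rfloor$ and $c_2=6c_1+4$.

Let $Y\subset L$ consist of $j\leq m/(c_2+3)$ vectors of length at most $T^{c_2}$. Let $V$ be the rational span of the vectors of $L$ that are orthogonal to $Y$ and have length at most $T^3$, and put $M(Y)=L\cap V$. The equations $b(x,y)=0$, for $y\in Y$, have coefficients at most $T^{c_2+1}$. By (a), on any $m$ coordinates they have a nonzero solution with entries at most $T$, and so of length at most $T^3$. Hence $V$ meets every coordinate subspace of dimension $m$, and $V$ has codimension less than $m$. In particular $b$ has rank at least $n-2m\geq25$ on $V$.

\emph{Claim. If $q\neq0$ is an integer and $t$ is a multiple of $4s^2$, then some $z\in M=M(Y)$ has $b(z,z)\equiv t\pmod q$ and $|z|\leq|q|T^4$.}

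Fix a prime $p$ and let $p^e$ exactly divide $s$. For an integer matrix, the number of invariant factors not divisible by $p^{e+1}$ is the least number of generators of its row module modulo $p^{e+1}$. Deleting a row or a column lowers this number by at most $1$. Since $M$ is primitive in $L$, its Gram matrix arises from one of $L$ by deleting fewer than $m$ rows and $m$ columns. So it has at least $n/2-2m\geq5$ such invariant factors. By (c), $M\otimes\Z_p$ contains a nondegenerate $M'$ of rank at least $5$ with $sM'^{\#}\subseteq M'$, and $M'$ contains a primitive isotropic vector $u$. If $b(u,M')=p^f\Z_p$ then $p^{-f}u\in M'^{\#}$, so $f\leq e$. Thus $b(u,u')=s$ for some $u'\in M'$. The value of $\alpha u+2su'$ is $4s^2(\alpha+b(u',u'))$, which equals $t$ for some $\alpha\in\Z_p$.

The Chinese remainder theorem now gives $z\in M$ with $b(z,z)\equiv t\pmod q$. As $M$ is rationally spanned by vectors of length at most $T^3$, we can change $z$ by an element of $qM$ to make $|z|\leq|q|nT^3$. This proves the claim.

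Fix a multiple $N$ of $2s$ with $T^{c_2+1}\leq N\leq T^{c_2+2}$. Start with $Y=\emptyset$ and perform the following steps $k=\lfloor m/(5c_2+15)\rfloor$ times.
\begin{enumerate}[(I)]
\item By Lemma \ref{lem:four}, choose pairwise orthogonal $u_1,\dots,u_4\in M(Y)$ of length at most $T^{3c_1}$ and common value $q\neq0$. Add them to $Y$.
\item By the claim, choose $z$ in the new $M(Y)$ with $b(z,z)\equiv\sgn(q)N^2\pmod q$ and $|z|\leq|q|T^4\leq T^{c_2}$. Add it to $Y$.
\item Since $|b(z,z)|<N^2$, the integer $(\sgn(q)N^2-b(z,z))/q$ lies between $0$ and $2N^2$. Write it as $\xi_1^2+\cdots+\xi_4^2$ and record $x=z+\sum\xi_lu_l$.
\end{enumerate}
Each recorded vector has value $\pm N^2$ and length $T^{O(1)}$. Different rounds use mutually orthogonal vectors, so the recorded vectors are pairwise orthogonal. For large enough $c$ we have $k\geq n/c$.
\end{proof}

Write $L'\preceq_X L$ if the two lattices have equal rank and there are a linear map $\varphi:L'\to L$ and an integer $1\leq N\leq X$ with
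\[
 b(\varphi x,\varphi y)=N^2b(x,y),\qquad |\varphi x|\leq X|x|.
\]
In that case $\Omega(L)\leq X^{\rank L}\,\Omega(L')$, and $L'\perp M\preceq_X L\perp M$ for every $M$ (multiply $M$ by $N$). Such relations compose, with the constants multiplying.

\begin{lem}\label{lem:spare}
Fix $\kappa\geq1$. If $L$ is $T$-bounded of rank $d$, with $T\geq\max\{d,2\}$, then
\[
 K\perp I_{n^+}\perp -I_{n^-}\preceq_X L
\]
for some $n^{\pm}\geq0$ and some $X$-bounded $K$ with $\rank K\leq\max\{c,d/\kappa\}$. Here $X=T^{O_\kappa(1)}$.
\end{lem}

\begin{proof}
If $d\geq c$, take $x_i$ from Proposition \ref{prop:split}, with values $\epsilon_iN^2$, and let $K$ be their orthogonal complement in $L$. It is rationally spanned by the vectors $N^2e-\sum\epsilon_ib(e,x_i)x_i$ with $e\in L$ and $|e|\leq T$, so it is $T^{O(1)}$-bounded. The map $(y,\xi)\mapsto Ny+\sum\xi_ix_i$ shows that $K\perp\epsilon_1I_1\perp\cdots\perp\epsilon_kI_1\preceq_{T^{O(1)}}L$. Repeat with $K$. Each repetition multiplies the rank by at most $1-1/c$, so $O_\kappa(1)$ repetitions suffice.
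\end{proof}

%--------------------
\section{Definite lattices}\label{sec:definite}

Lemma \ref{lem:spare} cannot simply be iterated to the end, because the determinant of the complement grows at each step. For a definite lattice we can prevent this growth by passing to a neighbor.

\begin{prop}\label{prop:definite}
If $L$ has rank $n$, determinant $D$, and $|x|^2=b(x,x)$ for all $x$, then $\Omega(L)\leq(2n)^{O(n)}D^{O(\log 2n)}$.
\end{prop}

\begin{proof}
Put $T=2nD^{1/n}$. All successive minima of $L$ are at least $1$. So by (d) the first $\lceil n/2\rceil$ of them are at most $T$, and the last is at most $T^n$. If $n<2c$, Lemma \ref{lem:small} gives $\Omega(L)\leq T^{O(1)}$.

Otherwise apply Proposition \ref{prop:split} to a $T$-bounded sublattice of rank $\lceil n/2\rceil$. We obtain $k\geq n/2c$ orthogonal vectors $x_i$ of value $N^2$, with $N\leq T^c$. Set
\[
 U=\bigoplus_i\Z\,x_i/N,\qquad L_0=\{y\in L: b(y,U)\subseteq\Z\},\qquad L^+=L_0+U.
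\]
Then $L^+$ is integral and $NL^+\subseteq L$. Since $U\cong I_k$ is unimodular, $L^+=U\perp K$ for some $K$. The form $b$ modulo $\Z$ pairs $L/L_0$ perfectly with $U/(U\cap L^{\#})$. Therefore
\[
 [L:L_0]=[U:U\cap L^{\#}]\leq[U:U\cap L_0]=[L^+:L_0],
\]
and so $\det K=\det L^+\leq D$. Also
\[
 \Omega(L)\leq N^n\,\Omega(K)\leq(2n)^{cn}D^c\,\Omega(K).
\]
Now recurse on $K$. The ranks decrease geometrically, so their sum is $O(n)$ and there are $O(\log 2n)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:index}]
An orthogonal basis $v_1,\dots,v_d$ spans a sublattice of index $D^{-1/2}\prod|v_i|$. Apply Proposition \ref{prop:definite}.
\end{proof}

%--------------------
\section{Exchanging discriminants}\label{sec:exchange}

We now use the squares supplied by Lemma \ref{lem:spare}. The first lemma prescribes $\binom{k}{2}$ inner products with only $O(k)$ coordinates.

\begin{lem}\label{lem:gram}
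Let $Q_1,\dots,Q_k\geq100k^2$ be perfect squares. Let $E$ be a symmetric integer matrix with $E_{jj}\geq2Q_j^2$, and $|E_{ij}|\leq Q_iQ_j/16k$ for $i\neq j$. Then $E$ is the Gram matrix of $k$ vectors in $I_{7k}$.
\end{lem}

\begin{proof}
Assume $Q_1\leq\cdots\leq Q_k$. We construct $y_j=(\alpha_j,\beta_j,\gamma_j)\in(\Z^k)^3$, with each of the three parts supported on the first $j$ coordinates. Set $(\alpha_{jj},\beta_{jj},\gamma_{jj})=(Q_j,\sqrt{Q_j},1)$. For $i<j$ we will have
\[
 |\alpha_{ji}|\leq Q_j/4k,\qquad 0\leq\beta_{ji},\gamma_{ji}<\sqrt{Q_i}.
\]
Choose these entries in order of increasing $j$ and then increasing $i$. We have
\[
 \langle y_i,y_j\rangle=Q_i\alpha_{ji}+\sqrt{Q_i}\,\beta_{ji}+\gamma_{ji}+R,
\]
where $R$ involves only coordinates $l<i$. Thus $R$ is already determined, and $|R|\leq Q_iQ_j/16k+2kQ_i$. Expanding $E_{ij}-R$ in base $\sqrt{Q_i}$, with the leading digit unrestricted, we get $\langle y_i,y_j\rangle=E_{ij}$ with
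\[
 |\alpha_{ji}|\leq Q_j/8k+2k+1\leq Q_j/4k.
\]
Finally $|y_j|^2\leq Q_j^2+Q_j^2/16k+2kQ_j+Q_j+1\leq E_{jj}$. Make up the difference as a sum of four squares, in four new coordinates for each $j$.
\end{proof}

Let $L$ be $T$-bounded of rank $k$. Choose a Euclidean orthonormal basis $e_1,\dots,e_k$ of $L\otimes\R$ with $b(e_j,x)=\sigma_j\langle e_j,x\rangle$ for all $x$. Then $0<|\sigma_j|\leq1$. Suppose that
\begin{equation}\label{eq:cyclic}
 L^{\#}/L=\langle g_1\rangle\oplus\cdots\oplus\langle g_k\rangle,\qquad b(g_i,g_j)\in\Z\quad(i\neq j),
\end{equation}
where trivial summands are allowed. Let $m_j$ be the order of $g_j$, and write $b(g_j,g_j)\equiv\nu_j/m_j\pmod\Z$. By nondegeneracy $\nu_j$ is prime to $m_j$. Put $\mu_j=m_j/|\sigma_j|\geq1$. Since $\det L=\vol(L)^2\prod|\sigma_j|$,
\begin{equation}\label{eq:mu}
 \mu_1\cdots\mu_k=\vol(L)^2\leq T^{2k}.
\end{equation}

The next lemma removes the groups $\langle g_j\rangle$ and the small eigenvalues $\sigma_j$ at the same time.

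\begin{lem}[Exchange]\label{lem:exchange}
In this setting let $T\geq100k$ be an integer. Let $r_1,\dots,r_k$ and $n$ be integers with
\[
 r_j\equiv\nu_j\pmod{m_j},\qquad r_j\sigma_j>0,\qquad |r_j|\geq T^{20}\mu_j,\qquad n\geq8k+\log_T\prod|r_j|.
\]
Then $\Lambda=L\perp I_n$ contains pairwise orthogonal vectors $v_1,\dots,v_k$ of nonzero value, with $|v_j|\leq|r_j|$, whose orthogonal complement $K$ has the following properties.
\begin{enumerate}[(1)]
\item $K$ has rank $n$ and is $nT^7$-bounded.
\item $b(\xi,\xi)\geq|\xi|^2/2$ for all $\xi\in K\otimes\R$.
\item $K^{\#}/K\cong\bigoplus_j\Z/r_j\Z$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $t_j=(|r_j|/\mu_j)^{1/2}\geq T^{10}$, and let $Q_j$ be the power of $4$ with $t_jT^{-3}\leq Q_j<4t_jT^{-3}$. Define $\tau_j>0$ by
\[
 \tau_j^2\sigma_j=r_j/m_j-5Q_j^2.
\]
This says $(\tau_j\sigma_j)^2=t_j^2-5\sigma_jQ_j^2$, so $\tau_j$ exists and $t_j/2\leq\tau_j|\sigma_j|\leq2t_j$. Choose $x_j\in g_j+L$ of the form $x_j=\tau_je_j+\delta_j$ with $|\delta_j|\leq T^2$. For all $i$ and $j$,
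\begin{equation}\label{eq:error}
 |b(x_i,x_j)-b(\tau_ie_i,\tau_je_j)|\leq2(t_i+t_j)T^2+T^4\leq Q_iQ_j/16k.
\end{equation}
The last inequality holds because $Q_iQ_j\geq T^4\max\{t_i,t_j\}$.

Let $f_j=(1,T,\dots,T^{\ell_j})$, where $T^{\ell_j}\leq Q_j<T^{\ell_j+1}$. Then $|f_j|^2\leq2Q_j^2$. Define
\[
 E_{ij}=-b(x_i,x_j)\quad(i\neq j),\qquad E_{jj}=r_j/m_j-b(x_j,x_j)-|f_j|^2.
\]
These are integers, by \eqref{eq:cyclic} and the congruence on $r_j$. By \eqref{eq:error} they satisfy the hypotheses of Lemma \ref{lem:gram}. Let $y_j$ be the $j$-th vector from that lemma, followed by $f_j$ in a block of \emph{digit coordinates} used by no other $y_i$. This takes $7k+\sum(\ell_j+1)\leq n$ coordinates, so we may regard $y_j$ as an element of $I_n$. By \eqref{eq:error}, $|y_j|^2=r_j/m_j-b(x_j,x_j)\leq6Q_j^2$, so $|y_j|\leq3Q_j$.

The vectors $w_j=(x_j,y_j)\in\Lambda^{\#}$ are pairwise orthogonal and have values $r_j/m_j$. Put $v_j=m_jw_j\in\Lambda$. Then
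\[
 |v_j|\leq m_j(\tau_j+T^2+3Q_j)\leq3\mu_jt_j\leq|r_j|.
\]
Their complement $K$ is the kernel of $\psi:\Lambda\to\Z^k$, $\xi\mapsto(b(w_j,\xi))_j$. The map $\psi$ is onto, because each $f_j$ begins with $1$.

(1) Write $\Lambda=\Lambda_0\perp P$, where $P$ consists of the digit coordinates. If $\xi\in\Lambda_0$ and $|\xi|\leq T$, then
\[
 |b(w_j,\xi)|\leq(2t_j+T^2+3Q_j)T\leq T^{\ell_j+6}.
\]
Expanding these integers in base $T$ gives $\eta\in P$, with entries at most $T^6$, such that $\xi-\eta\in K$. Such vectors $\xi-\eta$, together with the vectors $(\dots,0,T,-1,0,\dots)$ inside the digit blocks, span $K\otimes\Q$. All have length at most $nT^7$.

(2) If $(x,z)\in K\otimes\R$, then $\tau_j\sigma_j\langle e_j,x\rangle=-b(\delta_j,x)-\langle y_j,z\rangle$. So
\[
 |\langle e_j,x\rangle|\leq2T^{-8}|x|+24T^{-3}|z|
\]
for every $j$, and hence $|x|\leq|z|/2$. The value of $(x,z)$ is at least $|z|^2-|x|^2\geq\frac35(|x|^2+|z|^2)$.

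(3) As $\psi$ is onto, restriction of functionals identifies $K^{\#}$ with $\Lambda^{\#}/\bigoplus\Z w_j$. By \eqref{eq:cyclic}, $\Lambda$ maps onto this quotient with kernel $\bigoplus\Z v_j$. Therefore
\[
 K^{\#}/K\cong\Lambda/\big(K+\textstyle\bigoplus\Z v_j\big)\cong\Z^k/\psi\big(\bigoplus\Z v_j\big)=\bigoplus\Z/r_j\Z.\qedhere
\]
\end{proof}

Replacing $g_j$ by another generator multiplies $\nu_j$ by the square of a unit. So the congruence in Lemma \ref{lem:exchange} restricts only the square class of $r_j$ modulo $m_j$. We will keep a small nonresidue available to meet that restriction.

\begin{prop}\label{prop:stable}
There is an absolute constant $C_0$ with the following property. If $L$ is $T$-bounded of rank $k\geq1$, with $T\geq100k$, then $\Omega(L\perp I_n)\leq T^{C_0k}$ for all $n\geq C_0k$.
\end{prop}

\begin{proof}
Each binary block in (c) has a basis $x,y$ with $b(x,x)=2b(x,y)$, and then $x$ is orthogonal to $x-2y$. So some lattice between $2L$ and $L$ has an orthogonal basis over every $\Z_p$. Replace $L$ by that lattice. Combining the primary components of $L^{\#}/L$ then gives \eqref{eq:cyclic}.

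We may also replace $T$ by an integer of size $T^{O(1)}$, so that $L$ is still $T$-bounded and $T$ exceeds any given absolute constant. By the prime number theorem for progressions, we may thus assume that for every $S\geq T$ the interval $(S,S^2]$ contains more than $S$ primes congruent to $5$ modulo $8$. As $\det L\leq T^{2k}$, one such prime $p_0\in(T,T^2]$ does not divide $\det L$.

We apply Lemma \ref{lem:exchange} three times, always with the least admissible $n$. In each application $m_j,\nu_j,\sigma_j,\mu_j$ refer to the current lattice.

\begin{enumerate}[(I)]
\item \textbf{[Primes]} Let $q_j$ be the least power of $p_0$ with $q_j-2\geq T^{20}\mu_j$. By (e) there is a prime $\rho_j\leq(T\mu_j)^{O(1)}$ with
\[
 \rho_j\equiv-2\pmod{q_j},\qquad\rho_j\equiv\sgn(\sigma_j)\nu_j\pmod{m_j}.
\]
Then $\rho_j\geq T^{20}\mu_j$. By quadratic reciprocity $\big(\frac{p_0}{\rho_j}\big)=\big(\frac{-2}{p_0}\big)=-1$. Take $r_j=\sgn(\sigma_j)\rho_j$. By \eqref{eq:mu}, $\prod|r_j|\leq T^{O(k)}$.

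The resulting lattice $K_1$ has rank $n_1=O(k)$. It is $T_1$-bounded for an integer $T_1=T^{O(1)}$, which we take to be at least $T^2$ and $100n_1$. Each primary component of $K_1^{\#}/K_1$ is a nondegenerate symmetric space over a field of odd prime order, and so has an orthogonal basis. As $k\leq n_1$, the lattice $K_1$ satisfies \eqref{eq:cyclic} with each $m_j$ equal to $1$ or to one of the $\rho_i$. Its $\sigma_j$ lie in $[1/2,1]$.

\item \textbf{[Small primes]} For each $j\leq n_1$ choose a product $r_j'$ of distinct primes congruent to $5$ modulo $8$, all lying in $(T_1,T_1^2]$ and different from $m_j$, such that
\[
 T_1^{20}\mu_j\leq r_j'\leq T_1^{22}\mu_j.
\]
There are enough primes, since by \eqref{eq:mu} at most $2n_1+21$ are needed. If $m_j>1$ then $p_0$ is a nonresidue modulo $m_j$. So after changing $g_j$ we can take $r_j$ to be $r_j'$ or $p_0r_j'$. Again $\prod r_j\leq T^{O(k)}$.

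The resulting lattice $K_2$ has rank $n_2=O(k)$. It is $T_2$-bounded for an integer $T_2=T^{O(1)}$, which we take to be at least $T_1^2$ and $100n_2$. The $r_j$ are odd and squarefree, and the total number of their prime factors is at most $n_1+\log_{T_1}\prod r_j\leq n_2$. So $K_2$ satisfies \eqref{eq:cyclic} with each $m_j$ equal to $1$ or to a prime at most $T_2$ that is congruent to $5$ modulo $8$. Its $\sigma_j$ lie in $[1/2,1]$, and so $\mu_j\leq2T_2$.

\item \textbf{[Powers of two]} Choose $e$ with $T_2^{22}\leq2^e<2T_2^{22}$. Since $2$ is a nonresidue modulo each $m_j>1$, after changing $g_j$ we can take $r_j$ to be $2^e$ or $2^{e+1}$. Once more $\prod r_j\leq T^{O(k)}$. The resulting lattice $K_3$ has rank $n_3=O(k)$, and $2^{e+1}K_3^{\#}\subseteq K_3$.
\end{enumerate}
Collecting the vectors $v_j$ from the three applications, we have
\[
 \Omega(L\perp I_{n_1+n_2+n_3})\leq T^{O(k)}\,\Omega(K_3).
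\]

It remains to bound $\Omega(K_3)$. Let $K^+\subseteq K_3^{\#}$ be a maximal integral lattice containing $K_3$. It is positive definite, and we give it the length $b(x,x)^{1/2}$. The group $G=(K^+)^{\#}/K^+$ is a $2$-group, and by maximality no nonzero element of $G$ has integer value. If $x\in G$ had order $2^f$ with $f\geq2$, then $2^{f-1}x$ would be such an element. So $2G=0$. Then $x\mapsto b(x,x)$ is an injective homomorphism $G\to\frac12\Z/\Z$, and $\det K^+\leq2$.

Proposition \ref{prop:definite} now gives $\Omega(K^+)\leq(2n_3)^{O(n_3)}$. We have $2^{e+1}K^+\subseteq K_3$, and by Lemma \ref{lem:exchange}(2) the two lengths differ by a factor of at most $\sqrt2$. Hence
\[
 \Omega(K_3)\leq2^{(e+2)n_3}\,\Omega(K^+)\leq T^{O(k)}.
\]
Further summands $I_1$ do not increase $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $B$ have rank $r$. The integer kernel of $B$ is cut out by $r$ rows, so it has covolume at most $(\sqrt d\,H)^r$. By (d) it has a rational basis whose heights have product at most $(dH)^d$. There is also a nonsingular principal submatrix of order $r$, and the corresponding coordinate subspace is a complement to the kernel. So it is enough to treat that submatrix. Let $L$ be $\Z^r$ with this form and with $\sqrt{dH}$ times the standard length. Then $L$ is a $T$-bounded lattice for $T=dH$, and $h(x)\leq|x|$ for nonzero $x\in L$.

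Apply Lemma \ref{lem:spare} with $\kappa=2C_0+1$, which is an absolute constant. We get $K\perp I_{n^+}\perp-I_{n^-}\preceq_XL$, where $X=T^{O(1)}$ and $K$ is $X$-bounded of some rank $k$. If $k\leq c$, then Lemma \ref{lem:small} gives $\Omega(K)\leq T^{O(1)}$. Otherwise $k\leq r/\kappa$, so $n^++n^-\geq2C_0k$. Replacing $b$ by $-b$ if necessary, assume $n^+\geq C_0k$. Proposition \ref{prop:stable}, applied with the bound $\max\{X,100k\}$, gives $\Omega(K\perp I_{n^+})\leq T^{O(k)}$. In both cases $\Omega(L)\leq T^{O(d)}$, which proves \eqref{eq:main}.

A primitive row $a_i$ takes $O(d\log 2h(a_i))$ bits to write. Summing over $i$ gives $O(d^2\log dH)$.
\end{proof}

%--------------------
\section{Lower bounds}\label{sec:lower}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
There are $(2H+1)^{d(d+1)/2}$ matrices $B$. Those diagonalized by a given $A$ lie in a subspace of dimension $d$, so they number at most $(2H+1)^d$. Hence at least $(2H+1)^{\binom d2}$ different matrices $A$ are needed to diagonalize them all. This gives the bound on the number of bits.

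Now count the matrices with primitive integer rows and $\prod h(a_i)\leq X$. The integers $e_i=\lfloor\log_2h(a_i)\rfloor$ are nonnegative with sum at most $\log_2X$, so there are at most $2^dX$ choices for them. Each choice allows at most $\prod_i2^{(e_i+2)d}\leq4^{d^2}X^d$ matrices. If every $B$ has an orthogonal basis with $\prod h(a_i)\leq X$, it follows that
\[
 2^{2d^2+d}X^{d+1}\geq(2H+1)^{\binom d2}.
\]
Therefore $X\geq4^{-d}H^{(d-2)/2}$.
\end{proof}

For part (iii), let $Z$ be the generic symmetric $(d\times d)$-matrix and $\Q[Z]$ the polynomial ring in its entries. The next lemma says that the degrees $0,1,\dots,d-1$ of the Gram-Schmidt vectors are the least possible, term by term.

\begin{lem}\label{lem:degree}
If $v_1,\dots,v_m\in\Q[Z]^d$ are nonzero and $v_iZv_j^t=0$ for $i\neq j$, then some $v_i$ has degree at least $m-1$.
\end{lem}

\begin{proof}
Evaluating at positive definite matrices shows that $v_iZv_i^t\neq0$. So the $v_i$ are independent and $m\leq d$. We use induction on $d$, the case $d=1$ being clear.

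Suppose that every $v_i$ has degree at most $m-2$. Choose a nonzero entry $\phi_i$ of $v_iZ$. It has degree less than $d$, so the irreducible polynomial $\det Z$ does not divide $\prod\phi_i$. The matrices $P(Z'\oplus[0])P^t$, with $P$ invertible and $Z'$ symmetric of order $d-1$, both rational, are Zariski dense in the hypersurface $\det Z=0$. So we can fix $P\in\mathrm{GL}_d(\Q)$ such that no $\phi_i$ vanishes under the substitution $Z=P(Z'\oplus[0])P^t$, where now $Z'$ is generic.

After this substitution, let $v_i'$ consist of the first $d-1$ entries of $v_iP$. Then $(v_i'Z',0)=v_iZP^{-t}\neq0$. The $v_i'$ are thus nonzero, pairwise orthogonal for $Z'$, and of degree at most $m-2$. This contradicts the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Along each path that is followed by some input, the computed quantities are rational functions of $Z$. Let $F$ be the product of the numerators and denominators of all those that are not identically zero. If $F(B)\neq0$, then all rational symmetric matrices near $B$ follow the same path as $B$. On such a path the output is therefore an orthogonal basis for $Z$ over $\Q(Z)$. Scale each of its rows to a vector $v_i$ of integer polynomials with no common factor. Applying Lemma \ref{lem:degree} to the $m$ rows of least degree, for each $m$, gives $\sum\deg v_i\geq\binom d2$.

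The common complex zeros of the entries of $v_i$ have codimension at least $2$. So we can choose symmetric integer matrices $B_0$ and $B_1\neq0$ such that the line $B_0+tB_1$ does not lie in $F=0$, misses these common zeros, and preserves the degree of every $v_i$, for all of the finitely many paths above.

The entries of $v_i(B_0+tB_1)$ are then coprime in $\Q[t]$. Hence the greatest common divisor of their values at an integer $t$ is bounded independently of $t$. For all large integers $t$, the $i$-th row returned on input $B_0+tB_1$ thus has height at least a positive constant times $t^{\deg v_i}$. Since $\|B_0+tB_1\|$ has order $t$, the result follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cassels}
J. W. S. Cassels, \emph{Bounds for the least solutions of homogeneous quadratic equations}, Proc. Cambridge Philos. Soc. \textbf{51} (1955), 262--264.

\bibitem{Cassels:book}
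J. W. S. Cassels, \emph{Rational quadratic forms}, Academic Press, 1978.

\bibitem{CS}
J. H. Conway and N. J. A. Sloane, \emph{Low-dimensional lattices V: Integral coordinates for integral lattices}, Proc. Roy. Soc. London Ser. A \textbf{426} (1989), 211--232.

\bibitem{Fuk}
L. Fukshansky, \emph{On effective Witt decomposition and Cartan-Dieudonn\'e theorem}, Canad. J. Math. \textbf{59} (2007), 1284--1300; arXiv:math/0501282.

\bibitem{Fuk:survey}
L. Fukshansky, \emph{Heights and quadratic forms: on Cassels' theorem and its generalizations}, arXiv:1204.1938.

\bibitem{HKK}
J. S. Hsia, Y. Kitaoka and M. Kneser, \emph{Representations of positive definite quadratic forms}, J. Reine Angew. Math. \textbf{301} (1978), 132--141.

\bibitem{Kneser}
M. Kneser, \emph{Klassenzahlen definiter quadratischer Formen}, Arch. Math. \textbf{8} (1957), 241--250.

\bibitem{Linnik}
Yu. V. Linnik, \emph{On the least prime in an arithmetic progression I}, Mat. Sbornik \textbf{15} (1944), 139--178.

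\bibitem{MP}
D. Micciancio and C. Peikert, \emph{Trapdoors for lattices: simpler, tighter, faster, smaller}, EUROCRYPT 2012, 700--718.

\bibitem{Nikulin}
V. V. Nikulin, \emph{Integral symmetric bilinear forms and some of their applications}, Math. USSR-Izv. \textbf{14} (1980), 103--167.

\bibitem{Wilson}
J. B. Wilson, \emph{Optimal algorithms of Gram-Schmidt type}, arXiv:0910.0435.

\end{thebibliography}

\end{document}
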